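# A Short Proof of the Guarantees for Data-driven Optimistic Optimization

Claude

*Autonomous unpublished manuscript*

We revisit the confidence radius and the regret bound of Cao and Gao for online contextual decision-making with a general parametric prediction model, and give short self-contained proofs of both. The radius follows by pairing the estimating equation with the estimation error and applying a scalar Chernoff bound on one net. The regret bound follows by differentiating, at the true parameter, the condition that links rewards to responses. Under the original assumptions, the radius improves from $\tilde O(d)$ to $\tilde O(\sqrt d)$, and the regret after exploration improves from $\tilde O(d^{3/2}\sqrt N)$ to $\tilde O(d\sqrt N)$. We also recover the original explicit constants, under side conditions that exclude degenerate cases in which the printed statements fail.

*Key words*: contextual optimization; adaptive design; confidence ellipsoid; optimism principle

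## 1. Introduction

In many sequential decision problems the reward depends on an unknown parameter, which is learned from a response that may differ from the reward. A seller, for instance, observes demand but cares about revenue. An optimistic decision-maker keeps a set of plausible parameters and acts on the most favorable one. Analyzing such a policy takes two steps: showing that the set contains the truth, and bounding the total cost of optimism.

Cao and Gao [3] carried out both steps for nonlinear prediction models. Their set is an ellipsoid centered at a root $\hat\theta_n$ of an estimating equation and shaped by the Gram matrix $V_n(\hat\theta_n)$ of the gradients at that root. Their main results are a radius for this ellipsoid under adaptive design [3, Theorem 2] and the resulting regret bound for *data-driven optimistic optimization* (DOO) [3, Theorem 3].

The difficulty is that gradients evaluated at $\hat\theta_n$ depend on all of the noise. The proof in [3] therefore controls the self-normalized score uniformly in $\theta$. It uses an inequality of de la Peña et al. [5], a union bound over coordinates, a maximal inequality, the derivative of $\theta\mapsto V_n(\theta)^{-1}$, and a covering argument. A matrix case analysis then converts the score bound into an error bound.

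We show that one can avoid self-normalization altogether. Our contributions are as follows.

(I) We bound the estimation error by the inner product of the noise with a single *unit* vector. This vector lies in a Lipschitz family with $2d$ parameters, so one net and a scalar Chernoff bound finish the proof (Theorem 1). No matrix is inverted, and the radius is smaller by a factor of at least $\sqrt d$.

(II) We observe that the assumption relating rewards to responses is needed only through its derivative at the true parameter. The regret bound then takes one Taylor expansion and the usual determinant identity (Theorem 2).

(III) We deduce both results of [3] with their printed constants (Corollaries 1 and 2). Read literally, those statements fail for some extreme values of the constants (Section 5), so the corollaries carry explicit side conditions. Theorems 1 and 2 do not need them.

### Related Literature

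*Confidence Sets under Adaptive Design.* For linear models the standard tool is the self-normalized bound of Abbasi-Yadkori et al. [1]. Inserting it into the covering argument of [3] would also save a factor $\sqrt d$, but would keep both self-normalization and the perturbation analysis of $V_n(\theta)^{-1}$. The closest precedent for our argument is Russo and Van Roy [11], who combine a scalar exponential supermartingale with a cover of the function class; see also Ziemann et al. [12]. We borrow that combination. Those works treat least-squares minimizers and measure prediction error, whereas here the estimator is an arbitrary root and the norm depends on that root.

*Stationary Points of Non-convex Losses.* Pairing a first-order condition with the estimation error is a familiar device. Loh and Wainwright [9] and Mei et al. [10] use it to locate all stationary points of an empirical risk built from independent samples. Lemma 1 is an instance of it.

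*Optimistic Algorithms.* The optimism argument and the elliptical potential come from linear bandits [4, 1]. Liu and Wang [8] obtain $\tilde O(d^2\sqrt N)$ regret for a different gradient-based algorithm under different assumptions, using self-normalized concentration and an induction over rounds. Baumgärtner et al. [2] separate the objective from the observation, for models linear in the parameter. We know of no earlier proof of the two results studied here other than the one in [3].

Section 2 sets up the model. Sections 3 and 4 treat the radius and the regret, and Section 5 gives two examples explaining the side conditions. Appendix A, which the main results do not use, treats fixed designs. Complete proofs follow the references. They invoke no result from [3].

## 2. Contextual Decision-making and the Uncertainty Set

### 2.1. Model and Oracle

In round $i$ the decision-maker sees a context $X_i\in\mathcal X$, chooses $A_i\in\mathcal A_i\subset\mathcal A$, and observes
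$$Y_i=\phi(f_{\theta^*}(Z_i))+\epsilon_i,\qquad Z_i=(X_i,A_i).$$
The expected reward is $r_i(Z_i;\theta^*)$. Let $\mathcal H_i$ be the $\sigma$-algebra generated by everything that precedes $Y_i$, including $Z_i$. A compact set $\Theta\subset\mathbb R^d$ contains $\theta^*$, and the oracle returns some root $\hat\theta_n\in\Theta$ of
$$\sum_{i=1}^{n-1}\big(Y_i-\phi(f_\theta(Z_i))\big)\nabla f_\theta(Z_i)=0.\tag{Oracle}$$
All derivatives are with respect to $\theta$.

Let $J_n(\theta)$ be the $(n-1)\times d$ matrix with rows $\nabla f_\theta(Z_i)^\top$, and put
$$V_n(\theta)=J_n(\theta)^\top J_n(\theta),\qquad \hat V_n=V_n(\hat\theta_n),\qquad V_{n,*}=V_n(\theta^*).$$
With $\|v\|_V=\sqrt{v^\top Vv}$, we have $\|v\|_{V_n(\theta)}=\|J_n(\theta)v\|_2$. The uncertainty set is
$$\Theta_n=\{\theta:\|\theta-\hat\theta_n\|_{\hat V_n}\le\rho_n\}.$$

### 2.2. Assumptions

The next three assumptions are Assumptions 1′, 2′ and 3 of [3], with the unused parts of 2′ omitted.

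**Assumption 1.** *For some $\sigma>0$, $\ \mathbb E[e^{t\epsilon_i}\mid\mathcal H_i]\le e^{t^2\sigma^2/2}$ for all $i$ and all $t\in\mathbb R$.*

**Assumption 2.** *For all $z\in\mathcal X\times\mathcal A$, $\theta\in\Theta$ and $n$,*
$$\|\theta\|_2\le\beta_\Theta,\qquad \|\nabla f_\theta(z)\|_2\le\kappa_f,\qquad \|\nabla^2f_\theta(z)\|_2\le\hbar_f,$$
$$0\le r_n(z;\theta)\le\beta_r,\qquad \|\nabla^2r_n(z;\theta)\|_2\le\hbar_r.$$

As in the mean value arguments of [3], the derivative bounds are understood to hold on segments joining points of $\Theta$. This is automatic when $\Theta$ is convex.

**Assumption 3.** *For some $\alpha>0$, all $z$ and all $\theta\in\Theta$,*
$$\big(\phi(f_\theta(z))-\phi(f_{\theta^*}(z))\big)\nabla f_\theta(z)^\top(\theta-\theta^*)\ge\alpha\big(\nabla f_\theta(z)^\top(\theta-\theta^*)\big)^2.$$

Finally, fix $\lambda_0>0$ and a round $\tau_1$, and define the initial exploration event
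$$\mathcal G=\Big\{\inf_{\theta\in\Theta}\lambda_{\min}(V_{\tau_1}(\theta))\ge\lambda_0\Big\}.$$
A standing hypothesis of [3, Section 3.2] is that $\mathcal G$ has high probability. On $\mathcal G$ we have $V_n(\theta)\succeq\lambda_0I$ for all $n\ge\tau_1$ and $\theta\in\Theta$.

## 3. Radius Selection

### 3.1. Adaptive Design

Fix $n\ge2$, write $\epsilon=(\epsilon_1,\dots,\epsilon_{n-1})$, and define
$$\mathcal U_n=\big\{J_n(\theta)v:\ \theta\in\Theta,\ \|v\|_2\le\lambda_0^{-1/2}\big\},\qquad K_n=(\kappa_f+\beta_\Theta\hbar_f)\sqrt{n/\lambda_0}.$$
The first lemma is deterministic.

**Lemma 1.** *Suppose Assumption 3 holds. If $\hat\theta_n\ne\theta^*$ and $\hat V_n\succeq\lambda_0I$, then some unit vector $u\in\mathcal U_n$ satisfies $\alpha\|\hat\theta_n-\theta^*\|_{\hat V_n}\le\epsilon^\top u$.*

The vector $u$ depends on all of the noise. Call a bounded random vector $w\in\mathbb R^{n-1}$ *predictable* if each $w_i$ is $\mathcal H_i$-measurable. Predictable vectors obey the usual Chernoff bound, which we state in the manner of Freedman [7].

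**Lemma 2.** *Suppose Assumption 1 holds. For predictable $w$ and constants $b,t>0$,*
$$\mathbb P\{\epsilon^\top w>\sigma bt,\ \|w\|_2\le b\}\le e^{-t^2/2}.$$

For fixed $(\theta,v)$ the vector $J_n(\theta)v$ is predictable. So we discretize $\theta$ and $v$ together. The random normalization is absorbed into $v$, which is why no self-normalized inequality is needed.

**Lemma 3.** *Suppose Assumption 2 holds, and let $s>0$. There is a list of at most $(1+2K_n/s)^{2d}$ predictable vectors such that, on every sample path, each point of $\mathcal U_n$ is within Euclidean distance $s$ of one of them.*

A union bound over this list gives our first main result. The proofs are in Appendix EC.1.

**Theorem 1 (Radius for adaptive design).** *Suppose Assumptions 1–3 hold, and let $\delta\in(0,1)$. With probability at least $1-2\delta$, every root $\hat\theta_n\in\Theta$ of* (Oracle) *with $\hat V_n\succeq\lambda_0I$ satisfies*
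$$\|\hat\theta_n-\theta^*\|_{\hat V_n}\le\varrho_n(\delta):=\frac\sigma\alpha\left(1+\sqrt{16d\log\big(1+2K_n\sqrt{n/\delta}\big)+8\log(1/\delta)}\right).$$

### 3.2. Recovering the Original Radius

The bound of [3, Theorem 2] is
$$\bar\rho_n=\frac{35\sigma\eta d\sqrt{\log(n)\log(\varsigma nd\log(2/\delta)/\delta)}}{\min(\underline\kappa_\phi,\alpha)},$$
where $\underline\kappa_\phi>0$ is a lower bound on $\phi'$ and
$$\eta^2=3+2\log\Big(1+\frac{2\kappa_f^2}{\lambda_0}\Big),\qquad \varsigma=\frac{8\beta_\Theta\sigma\kappa_f\hbar_f}{\lambda_0}\Big(1+\frac{\hbar_f}{\lambda_0}\Big).$$
It is asserted at confidence $1-3\delta$, so only $\delta<1/3$ matters.

The constant $\varsigma$ depends on the unit in which the response is measured, and a small $\varsigma$ makes the quantity under the square root negative. We therefore take $n\ge n_0:=\max(\sigma^{-2},\varsigma^{-2})$. This is no restriction when $\sigma,\varsigma\ge1$, and Example 1 shows that some such condition is necessary.

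**Corollary 1 (Theorem 2 of [3]).** *Suppose Assumptions 1–3 hold, $\delta<1/3$ and $\mathbb P(\mathcal G)\ge1-\delta$. For all $n\ge\max(\tau_1,n_0)$,*
$$\varrho_n(\delta/n^2)\le\frac{\bar\rho_n}{3\sqrt d}.$$
*In particular, with probability at least $1-3\delta$, the bound $\|\hat\theta_n-\theta^*\|_{\hat V_n}\le\bar\rho_n$ holds for all such $n$ simultaneously.*

## 4. Data-driven Optimistic Optimization

Algorithm 1 of [3], which we call DOO, explores for $\tau$ rounds. In each later round it plays
$$A_n\in\arg\max_{a\in\mathcal A_n}\ \Big\{r_n(X_n,a;\hat\theta_n)+\rho_n\|\nabla r_n(X_n,a;\hat\theta_n)\|_{\hat V_n^{-1}}\Big\}.\tag{DOO}$$
As in the proof of [3, Theorem 3], the quantity to be bounded is the pathwise pseudo-regret
$$\mathsf{Regret}_N=\sum_{n=1}^N\mathsf{reg}_n,\qquad \mathsf{reg}_n=\sup_{a\in\mathcal A_n}r_n(X_n,a;\theta^*)-r_n(Z_n;\theta^*).$$

### 4.1. Performance Guarantee

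The remaining two assumptions are also those of [3].

**Assumption 4.** *For some $\mu,\hbar,\gamma_r>0$, all $z$ and $n$, and all $\theta$ with $\|\theta-\theta^*\|_2\le\gamma_r$,*
$$|r_n(z;\theta)-r_n(z;\theta^*)|\le\mu|f_\theta(z)-f_{\theta^*}(z)|+\hbar\|\theta-\theta^*\|_2^2.$$

Put $\theta=\theta^*+tv$, divide by $t$ and let $t\downarrow0$. This gives the only consequence of Assumption 4 that we use:
$$|\nabla r_n(z;\theta^*)^\top v|\le\mu\,|\nabla f_{\theta^*}(z)^\top v|\qquad\text{for all }v\in\mathbb R^d.\tag{1}$$

**Assumption 5.** *There are $\alpha_f\in[0,1/8)$, $\tau_2\ge1$, $\gamma_0>0$ and numbers $\gamma_n\ge\gamma_0n^{-1/4}$ such that, for all $n\ge\tau_2$, $v\in\mathbb R^d$ and $\theta\in\Theta_n$ with $\|\theta-\theta^*\|_2\le\gamma_n$,*
$$\|J_n(\theta)v-J_n(\theta^*)v\|_2\le\alpha_f\|J_n(\theta^*)v\|_2.$$

Since $\hat\theta_n\in\Theta_n$, the triangle inequality gives
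$$\|v\|_{\hat V_n}\ge(1-\alpha_f)\|v\|_{V_{n,*}}\qquad\text{whenever }n\ge\tau_2\text{ and }\|\hat\theta_n-\theta^*\|_2\le\gamma_n.\tag{2}$$

Let $N\ge\tau\ge\max(\tau_1,\tau_2)$. Following [3], we bound the regret on the events
$$\mathcal E_n=\{\lambda_{\min}(\hat V_n)\ge\rho_n^2/\gamma_n^2\},\qquad \mathcal E=\textstyle\bigcap_{n=\tau}^N\mathcal E_n,$$
which the exploration phase is designed to secure. Write
$$g_n=\nabla f_{\theta^*}(Z_n),\qquad L_N=\log\frac{N\kappa_f^2}{d\lambda_0},$$
and read $\hbar_r\gamma_n^2$ as $0$ if $\hbar_r=0$ and $\gamma_n=\infty$.

**Lemma 4.** *Suppose Assumptions 2, 4 and 5 hold, and let $n>\tau$. On $\mathcal G\cap\mathcal E_n\cap\{\theta^*\in\Theta_n\}$,*
$$\mathsf{reg}_n\le\frac{2\mu\rho_n}{1-\alpha_f}\|g_n\|_{V_{n,*}^{-1}}+3\hbar_r\gamma_n^2.$$

Summing over $n$ gives our second main result. The proofs are in Appendix EC.2.

**Theorem 2 (Regret of DOO).** *Suppose Assumptions 1–5 hold. Let $\delta\in(0,1)$, and choose any radii with $\varrho_n(\delta/n^2)\le\rho_n\le\rho_N$ for $\tau<n\le N$. With probability at least $1-2\delta$,*
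$$\mathsf{Regret}_N\,\mathbf 1\{\mathcal G\cap\mathcal E\}\le\beta_r\tau+\Big(\beta_r+\frac{2\mu\rho_N}{1-\alpha_f}\Big)\sqrt{2NdL_N}+3\hbar_r\sum_{n=\tau+1}^N\gamma_n^2.\tag{3}$$

With $\rho_n=\varrho_n(\delta/n^2)$ and $\gamma_n=\gamma_0n^{-1/4}$, the right side is $\beta_r\tau+\tilde O(d\sqrt N)$. This removes the extra factor $\sqrt d$ over linear bandits that is discussed in [3, Section 4.2].

### 4.2. Recovering the Original Regret Bound

**Corollary 2 (Theorem 3 of [3]).** *Suppose Assumptions 1–5 hold, $\delta<1/3$, $\mathbb P(\mathcal G)\ge1-\delta$ and $\tau\ge n_0$. Use the radii of* [3, (14)],
$$\rho_n=\frac{35\sigma\eta d\sqrt{2\log(n)\log(\varsigma nd\log(2n/\delta)/\delta)}}{\min(\underline\kappa_\phi,\alpha)},$$
*and suppose that*
$$\rho_N\ge\tfrac12,\qquad \sum_{n=\tau+1}^N\gamma_n^2\le\gamma_0\rho_N\sqrt{NdL_N}.\tag{4}$$
*Then with probability at least $1-3\delta$,*
$$\mathsf{Regret}_N\,\mathbf 1\{\mathcal E\}\le\beta_r\tau+\frac{3\rho_N}{1-2\alpha_f}(\beta_r+\mu+\hbar\gamma_0+\hbar_r\gamma_0)\sqrt{NdL_N}.\tag{5}$$

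Conditions (4) are not printed in [3], but its proof relies on their counterparts. It uses $\rho_N\ge1$ in (EC.6), and its final estimate bounds $\sum_n\gamma_n^2$ by $c\sqrt N$ and then writes $\gamma_0$ for $c$.

Both conditions hold for all large $N$ whenever $\gamma_n=O(n^{-1/4})$. For $\gamma_n=\gamma_0n^{-1/4}$, they hold once $\rho_N\ge\max(\frac12,2\gamma_0)$ and $dL_N\ge1$. Example 2 shows that (5) is false without a bound on $\sum_n\gamma_n^2$.

## 5. Examples

In both examples $d=1$, $\Theta=[-1,1]$, $\theta^*=0$, $\phi$ is the identity, and the $\epsilon_i$ are independent uniform signs.

**Example 1 (A rapidly varying gradient).** Let $m=n-1$ and $Z_i=i$. Take a smooth curve $h:\mathbb R\to[1,2]^m$ that visits every point of $\{1,2\}^m$ as its argument ranges over $[1/20,1/10]$, and set $f_\theta(i)=\int_0^\theta h_i$. Then $\kappa_f=2$, and Assumption 3 holds with $\alpha=1/2$.

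The score $S(\theta)=\sum_i(\epsilon_i-f_\theta(i))h_i(\theta)$ satisfies $S(-1)\ge0\ge S(1)$. Let the oracle return its largest root in $\Theta$. With probability at least $1/2$, at least half of the signs are positive. In that case choose $\theta\in[1/20,1/10]$ with $h_i(\theta)=2$ where $\epsilon_i=1$ and $h_i(\theta)=1$ elsewhere. Then $S(\theta)\ge m/2-2m/5>0$. Hence $\hat\theta_n\ge1/20$ and
$$\|\hat\theta_n-\theta^*\|_{\hat V_n}^2\ge(n-1)/400.$$

Now take $\tau_1=2$ and $\lambda_0=1$, and multiply $\phi$ and the noise by $c>0$. The roots are unchanged, while $\sigma,\alpha,\underline\kappa_\phi$ and $\varsigma$ are all multiplied by $c$. Choosing $c$ so that $\varsigma=1$ gives $\bar\rho_n^2=O(\log^2n)$ at $\delta=1/10$. So the conclusion of Corollary 1 can fail when $n<n_0$, even if $\bar\rho_n$ is well defined. ♣

**Example 2 (Large $\gamma_n$).** Let $\mathcal A=\{0,1\}$, $f_\theta(a)=a\theta$, $r(0;\theta)=\theta^2$ and $r(1;\theta)=1/2$. Explore with $A_1=1$ and $A_2=0$, so that $\tau=\tau_1=2$ and $\lambda_0=1$. Assumptions 1–4 hold with $\hbar_r=2$ and all other constants equal to $1$. Assumption 5 holds with $\alpha_f=0$, however large $\gamma_n$ is.

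By induction, $\hat\theta_n=\epsilon_1$ and $\hat V_n=1$ for all $n\ge3$, because decision $0$ has index $1+2\rho_n>1/2$ and yields no information. Thus $\mathsf{Regret}_N=(N-1)/2$.

With $\gamma_0=1$ and $\gamma_n=\infty$, the event $\mathcal E$ is certain, yet the right side of (5) is $\tilde O(\sqrt N)$. With $\gamma_0=\rho_NN^{1/4}$ and $\gamma_n=\gamma_0n^{-1/4}$, the event is again certain, and the right side is $\tilde O(N^{3/4})$. In both cases (5) fails for large $N$. ♣

## 6. Concluding Remarks

The guarantees for DOO rest on a one-line consequence of the estimating equation, a scalar Chernoff bound on one net, and the standard optimism argument. As in [3], the regret bound holds on an eigenvalue event that must be supplied by exploration. Example 2 shows that some such requirement is unavoidable for this algorithm, and it would be interesting to find the weakest one.

## Appendix A: Fixed Design

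For fixed designs, [3, Theorem 1] states a radius that depends on neither $n$ nor the curvature of $f$. Its proof applies Hoeffding's inequality with weights $\nabla f_{\hat\theta_n}(Z_i)$, which depend on the noise. Example 1 is a fixed design, and it shows that the statement fails for general roots.

The intended rate survives if the constant may depend on $\hbar_f$ and on the conditioning of the design. It suffices to apply Lemmas 2 and 3 at dyadic scales, as in Dudley's chaining [6].

**Proposition 1.** *Suppose Assumptions 1–3 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every root $\hat\theta_n\in\Theta$ with $\hat V_n\succeq\lambda_0I$ satisfies*
$$\|\hat\theta_n-\theta^*\|_{\hat V_n}^2\le\frac{36\sigma^2}{\alpha^2}\big(4d\log(2+4K_n)+\log(2/\delta)\big).$$

For a well-conditioned design one may take $\lambda_0$ proportional to $n$. Then $K_n$ is constant, and $\|\hat\theta_n-\theta^*\|_2=O\big(\sqrt{(d+\log(1/\delta))/n}\big)$. The proof, in Appendix EC.3, applies equally to adaptive designs.

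# Proofs of Statements

## Appendix EC.1: Proofs for Section 3

*Proof of Lemma 1.* Let $\Delta=\hat\theta_n-\theta^*$. Take the inner product of (Oracle) with $\Delta$ and apply Assumption 3:
$$\epsilon^\top J_n(\hat\theta_n)\Delta=\sum_{i<n}\big(\phi(f_{\hat\theta_n}(Z_i))-\phi(f_{\theta^*}(Z_i))\big)\nabla f_{\hat\theta_n}(Z_i)^\top\Delta\ge\alpha\|\Delta\|_{\hat V_n}^2.$$
Put $v=\Delta/\|\Delta\|_{\hat V_n}$. Then $\|v\|_2\le\lambda_0^{-1/2}$, and $u=J_n(\hat\theta_n)v$ is the required unit vector. □

*Proof of Lemma 2.* Let $c=t/(\sigma b)$. Conditioning successively on $\mathcal H_{n-1},\dots,\mathcal H_1$ gives
$$\mathbb E\exp\big(c\,\epsilon^\top w-c^2\sigma^2\|w\|_2^2/2\big)\le1.$$
On the stated event the exponent exceeds $t^2/2$. Apply Markov's inequality. □

*Proof of Lemma 3.* Any subset of a ball of radius $R$ in $\mathbb R^d$ contains a $qR$-net of at most $(1+2/q)^d$ points: take a maximal $qR$-separated subset and compare volumes. With $q=s/K_n$, choose such nets for $\Theta$, with $R=\beta_\Theta$, and for the ball of radius $\lambda_0^{-1/2}$.

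List the vectors $J_n(\theta')v'$ for $\theta'$ and $v'$ in the two nets. They are predictable because the nets are deterministic. If $\theta',v'$ are the net points nearest to $\theta,v$, then each coordinate of $J_n(\theta)v-J_n(\theta')v'$ has absolute value at most
$$\hbar_f\|\theta-\theta'\|_2\|v\|_2+\kappa_f\|v-v'\|_2\le\frac{q(\beta_\Theta\hbar_f+\kappa_f)}{\sqrt{\lambda_0}}=\frac s{\sqrt n}.\qquad\square$$

*Proof of Theorem 1.* Set $s=\sqrt{\delta/n}<1$, $M=(1+2K_n/s)^{2d}$ and $t=\sqrt{2\log(M/\delta)}$. Each of the following events has probability at least $1-\delta$.

(a) Every $w$ on the list of Lemma 3 with $\|w\|_2\le2$ satisfies $\epsilon^\top w\le2\sigma t$. This is Lemma 2 with a union bound.

(b) $\|\epsilon\|_2\le\sigma/s$. This is Markov's inequality, since Assumption 1 implies $\mathbb E\epsilon_i^2\le\sigma^2$.

Suppose both hold. We may assume $\hat\theta_n\ne\theta^*$. Take $u$ from Lemma 1 and a listed $w$ with $\|u-w\|_2\le s$. Then $\|w\|_2\le2$, so
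$$\alpha\|\hat\theta_n-\theta^*\|_{\hat V_n}\le\epsilon^\top w+\|\epsilon\|_2\|u-w\|_2\le2\sigma t+\sigma=\alpha\varrho_n(\delta).\qquad\square$$

*Proof of Corollary 1.* Only constants need to be compared. Since $\mathcal G$ is nonempty, $n\ge2$ and $\lambda_0\le n\kappa_f^2$. Put $\ell=\log(\varsigma n/\delta)$ and $m=\eta^2\ell$. From $n\ge\varsigma^{-2}$ we get $e^\ell\ge\sqrt n/\delta\ge3$. Hence $\ell\ge1$, $m\ge3$, and both $\sqrt n/\delta$ and $\varsigma n$ are at most $e^\ell\le e^{m/3}$. Using also $n\ge\sigma^{-2}$,
$$\frac{\kappa_f}{\sqrt{\lambda_0}}\le e^{\eta^2/2}\le e^{m/2},\qquad \frac{\beta_\Theta\hbar_f}{\sqrt{\lambda_0}}\le\frac{\beta_\Theta\hbar_f\kappa_f\sqrt n}{\lambda_0}\le\frac{\varsigma\sqrt n}{\sigma}\le\varsigma n\le e^{m/3}.$$
Thus $K_n\le2e^m$, $\ 1+2K_n\sqrt{n^3/\delta}\le1+4e^{2m}\le e^{3m}$, and $n^2/\delta\le e^{4m/3}$. It follows that
$$\varrho_n(\delta/n^2)\le\frac\sigma\alpha\big(1+\sqrt{48dm+11m}\big)\le\frac{9\sigma}\alpha\sqrt{dm}.$$
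On the other hand, $d\log(2/\delta)\ge1$ and $35\sqrt{\log2}>27$ give $\bar\rho_n\ge27\sigma d\sqrt m/\alpha$. This proves the first claim. The second follows from Theorem 1, because $\mathbb P(\mathcal G^c)+\sum_{n\ge2}2\delta/n^2\le3\delta$. □

## Appendix EC.2: Proofs for Section 4

*Proof of Lemma 4.* Abbreviate $r(a;\theta)=r_n(X_n,a;\theta)$, and let $B=\{v:\|v\|_{\hat V_n}\le\rho_n\}$. The bonus in (DOO) equals
$$b(a)=\max_{v\in B}|\nabla r(a;\hat\theta_n)^\top v|.$$
By hypothesis $\theta^*-\hat\theta_n\in B$, and on $\mathcal E_n$ every $v\in B$ has $\|v\|_2\le\gamma_n$. Taylor's theorem therefore gives, for every $a$,
$$|r(a;\theta^*)-r(a;\hat\theta_n)|\le b(a)+\hbar_r\gamma_n^2/2.$$
Since $A_n$ maximizes $r(a;\hat\theta_n)+b(a)$, we obtain $\mathsf{reg}_n\le2b(A_n)+\hbar_r\gamma_n^2$.

For $v\in B$, apply the Hessian bound and (1), and then Cauchy–Schwarz and (2):
$$|\nabla r(A_n;\hat\theta_n)^\top v|\le\mu|g_n^\top v|+\hbar_r\gamma_n^2\le\frac{\mu\rho_n}{1-\alpha_f}\|g_n\|_{V_{n,*}^{-1}}+\hbar_r\gamma_n^2.$$
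This bounds $b(A_n)$ and proves the lemma. □

*Proof of Theorem 2.* Apply Theorem 1 at level $\delta/n^2$ for each $\tau<n\le N$. Outside an event of probability at most $2\delta$, the event $\mathcal G$ implies $\theta^*\in\Theta_n$ for all these $n$. Assume this, and work on $\mathcal G\cap\mathcal E$. Put $x_n=\|g_n\|_{V_{n,*}^{-1}}$. Lemma 4 and $\mathsf{reg}_n\le\beta_r$ give
$$\mathsf{reg}_n\le\Big(\beta_r+\frac{2\mu\rho_N}{1-\alpha_f}\Big)\min(1,x_n)+3\hbar_r\gamma_n^2\qquad(\tau<n\le N).$$
Since $V_{n+1,*}=V_{n,*}+g_ng_n^\top$, we have $\det V_{n+1,*}=(1+x_n^2)\det V_{n,*}$. With $\min(1,x^2)\le2\log(1+x^2)$, this yields
$$\sum_{n=\tau+1}^N\min(1,x_n^2)\le2\log\frac{\det V_{N+1,*}}{\det V_{\tau+1,*}}\le2\log\frac{(N\kappa_f^2/d)^d}{\lambda_0^d}=2dL_N.$$
The second inequality uses $\operatorname{tr}V_{N+1,*}\le N\kappa_f^2$ and the AM–GM inequality. By Cauchy–Schwarz, $\sum_{n>\tau}\min(1,x_n)\le\sqrt{2NdL_N}$. The first $\tau$ rounds contribute at most $\beta_r\tau$, and (3) follows. □

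*Proof of Corollary 2.* For $n>\tau$ the radii increase with $n$ and satisfy $\rho_n\ge\bar\rho_n\ge\varrho_n(\delta/n^2)$, by Corollary 1. So Theorem 2 applies, and removing $\mathcal G$ from the indicator costs probability at most $\delta$. The right side of (3) is at most that of (5), term by term, because
$$\sqrt2\le3\rho_N,\qquad \frac{2\sqrt2}{1-\alpha_f}\le\frac3{1-2\alpha_f},\qquad \sum_{n=\tau+1}^N\gamma_n^2\le\gamma_0\rho_N\sqrt{NdL_N}.\qquad\square$$

## Appendix EC.3: Proof for Appendix A

*Proof of Proposition 1.* Put $Q=(2+4K_n)^{2d}$ and $t^2=2\log(2Q^2/\delta)$. For $k\ge1$ let $\mathcal W_k$ be the list of Lemma 3 with $s=2^{-k}$, and let $\mathcal W_0=\{0\}$. Then $|\mathcal W_k|\le Q^k$.

For each $k\ge1$, apply Lemma 2 to all differences $w-w'$ with $w\in\mathcal W_k$ and $w'\in\mathcal W_{k-1}$, taking $b=3\cdot2^{-k}$ and $t\sqrt k$ in place of $t$. The exceptional events have total probability at most
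$$\sum_{k\ge1}Q^{2k}e^{-kt^2/2}=\sum_{k\ge1}(\delta/2)^k\le\delta.$$

Suppose none of them occurs. Given a unit vector $u\in\mathcal U_n$, choose $u_k\in\mathcal W_k$ with $\|u-u_k\|_2\le2^{-k}$ for every $k\ge0$. Then $\|u_k-u_{k-1}\|_2\le3\cdot2^{-k}$, and
$$\epsilon^\top u=\sum_{k\ge1}\epsilon^\top(u_k-u_{k-1})\le3\sigma t\sum_{k\ge1}2^{-k}\sqrt k\le3\sqrt2\,\sigma t.$$
The last step is Jensen's inequality with $\sum_{k\ge1}k2^{-k}=2$. Lemma 1 now gives $\|\hat\theta_n-\theta^*\|_{\hat V_n}^2\le18\sigma^2t^2/\alpha^2$, which is the stated bound. □
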